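\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\title{High-Order Oracle Complexity of Strongly Convex Optimization\\
under Arbitrary Bounds on the Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of high-order oracle calls needed to minimize a
$\lambda$-strongly convex function whose $j$-th derivative is
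$\mu_j$-Lipschitz for every $j$, where $\mu_1,\mu_2,\ldots\in(0,\infty]$ is an
arbitrary sequence. \citet{KS20} treated the case of a single finite $\mu_k$,
up to logarithmic and $k$-dependent factors. We determine the high-dimensional
complexity for every sequence, up to absolute constants, for both deterministic
and randomized algorithms. For finitely many bounds this gives a closed formula.
In particular, the lower bound of \citet{ASS19} for Lipschitz gradients and
Hessians can be raised by an unbounded factor, after which it is tight. For
infinitely many bounds the usual $\log\log(1/\epsilon)$ term is no longer the
answer. A Gevrey class of order $s>1$ has complexity
$\Theta_s\big((\log\frac{\mu_1}{\lambda})^{\min\{2s/3,\,2s-2\}}
+\log^*\frac1\epsilon\big)$, and the complexity of a class stays bounded as
$\epsilon\to0$ exactly when the Denjoy--Carleman integral diverges.
\end{abstract}

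\section{Introduction}

How much does smoothness help in convex optimization? In the oracle model of
\citet{NY83}, an algorithm sees the objective only through its derivatives at
points of its choice, and the question is how many such points are needed to
reach accuracy $\epsilon$.

For $\lambda$-strongly convex functions with a Lipschitz gradient, the answer
in high dimension is the square root of the condition number times
$\log(1/\epsilon)$ \citep{NY83,Nes18}. \citet{ASS19} gave the algorithm
Hessians as well. With Lipschitz constants $\mu_1,\mu_2$ for the gradient and
the Hessian, and initial distance $D$, they proved a lower bound of order
$\min\{\sqrt{\mu_1/\lambda},(\mu_2D/\lambda)^{2/7}\}+\log\log(1/\epsilon)$.
\citet{KS20} considered a $k$-th order oracle and a $\mu_k$-Lipschitz $k$-th
derivative. They showed that deterministic algorithms need
\begin{equation}\label{eq:KS}
\Omega_k\left(\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac{2}{3k+1}}
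+\log\log\frac1\epsilon\right)
\end{equation}
calls, and matched this up to logarithmic factors involving the derivatives at
the optimum.

Several refinements have appeared since. For convex functions, \citet{KG22} and
\citet{CHJJS22} removed the logarithmic overhead from the acceleration scheme
of \citet{MS13}, and \citet{GKNS21} proved nearly matching randomized and
quantum lower bounds. \citet{Dorn26} found the randomized complexity of convex
minimization, up to factors depending on $k$, given $\mu_k$ and a local bound on
the Hessian. \citet{BB25} and \citet{Bai26} proved lower bounds under H\"older
smoothness and uniform convexity. Each of these results constrains one or two
derivatives. A very smooth function obeys many such constraints at once, and
different ones are useful at different distances from the optimum. Lower bounds
for the separate classes say nothing about their intersection.

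In this paper we allow any sequence of constraints $\mu_1,\mu_2,\ldots$, finite
or infinite, with no regularity assumption on the sequence. We show that it
affects the complexity only through the function
\begin{equation}\label{eq:rho}
\rho(\sigma)=\int_0^\infty\log_+\frac{\sigma}{m(t)}\,dt~,
\qquad\text{where}\qquad m(t)=\inf_{j\ge1}\mu_jt^{j-1}~.
\end{equation}
Up to constants, $\rho(\sigma)$ is the radius within which one oracle call
determines the Hessian to accuracy $\sigma$. From $\rho$ we compute two
integers $B$ and $L$, and prove that the complexity is $\Theta(B+L)$ with
absolute constants.

The bound in \eqref{eq:KS} is the special case of a single constraint. Other
sequences give rates which, to our knowledge, are new. For the class of
\citet{ASS19}, the minimum of $Q=\sqrt{\mu_1/\lambda}$ and
$P=(\mu_2D/\lambda)^{2/7}$ has to be replaced by $Q\log(1+P/Q)$. For Gevrey
classes, the dependence on the condition number is a power of its logarithm,
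with a change of regime at order $3/2$, and the dependence on the accuracy is
the iterated logarithm $\log^*(1/\epsilon)$.

As in \citet{KS20}, the upper bound holds in every dimension $d$, and the
matching lower bound needs $d$ to be at least proportional to the number of
calls. Below that dimension we obtain a lower bound of $\Omega(d)$, which we do
not claim to be tight. Our results count oracle calls only, and the algorithm
is not claimed to be computationally efficient.

\section{Main results}

Fix $\lambda,D>0$ and a sequence $\mu_1,\mu_2,\ldots\in(0,\infty]$ with at
least one finite entry. Let $k=\sup\{j:\mu_j<\infty\}$, which may be infinite.
Let $\Fcal$ be the class of $C^k$ functions $f:\reals^d\to\reals$ such that
$f_0=f-\frac\lambda2\norm{\cdot}^2$ is convex and $\nabla^jf_0$ is
$\mu_j$-Lipschitz, in the operator norm, whenever $\mu_j<\infty$. For $j\ge2$
this is the same condition on $\nabla^jf$. For $j=1$ it says that $\nabla f$ is
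$(\lambda+\mu_1)$-Lipschitz.

A call to the oracle at $x$ returns $f(x)$ and all derivatives of $f$ at $x$ of
order at most $k$. An algorithm starts at $x^1=0$ and chooses $x^t$ from the
answers at $x^1,\ldots,x^{t-1}$. It \emph{succeeds in $T$ steps} if
$f(x^T)-f(x^*)\le\epsilon$ for every $f\in\Fcal$ whose minimizer satisfies
$\norm{x^*}\le D$. We need one assumption on the parameters.

\begin{assumption}\label{ass}
$0<\epsilon<\lambda D^2/16$.
\end{assumption}

Let $\rho:(0,\infty)\to[0,\infty]$ be given by \eqref{eq:rho}, where
$\log_+=\max\{\log,0\}$. For $r\ge0$ put
\[
N(r)=\inf\left\{\nu>0~:~(1+\nu)^{3/2}\rho(\lambda\nu^2)\ge r\right\}~.
\]
One may think of $N(r)^2$ as the effective condition number at distance $r$
from the optimum. Define
\begin{equation}\label{eq:L}
r_0=D~,\qquad r_{t+1}=\frac{N(r_t)}{1+N(r_t)}\,r_t~,\qquad
L=\min\{t:\lambda r_t^2\le\epsilon\}~.
\end{equation}
The second quantity is a one-time cost, paid for bringing the error down to
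order $\lambda D^2$:
\begin{equation}\label{eq:B}
B=\max\left\{n\in\{1,2,\ldots\}~:~\sum_{i=0}^\infty
\left\lfloor\frac{D}{\sqrt n\,\rho(4^i\lambda n^2)}\right\rfloor\ge n\right\}~.
\end{equation}
Here $1/0=\infty$, $1/\infty=0$, and $B=0$ if the set is empty. Both $B$ and
$L$ are finite (Lemma~\ref{lem:N}), and $L\ge1$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, a deterministic algorithm that succeeds in $T$
steps in dimension $d$ has
\[
T\ge2^{-16}\min\{d,\,B+L\}~.
\]
This remains true if the oracle returns the whole germ of $f$ at the query
point.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, in every dimension there is a deterministic
algorithm that succeeds in at most $C(B+L)$ steps, where $C$ is an absolute
constant.
\end{theorem}

\begin{remark}
The constants depend neither on $k$ nor on the sequence. Unlike the upper bound
of \citet{KS20}, Theorem~\ref{thm:upper} needs no additional bound on the
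derivatives at $x^*$.
\end{remark}

In high enough dimension, randomization does not help.

\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass}, the following holds for all sufficiently large $d$
(depending on the other parameters). If a randomized algorithm achieves
$f(x^T)-f(x^*)\le\epsilon$ with probability at least $1/10$ for every
$f\in\Fcal$ with $\norm{x^*}\le D$, then $T\ge2^{-16}(B+L)$.
\end{theorem}

Write $T^*$ for the supremum over $d$ of the optimal number of steps,
deterministic or randomized. The theorems say that $T^*=\Theta(B+L)$. We now
evaluate this in three settings.

\begin{corollary}[Finitely many bounds]\label{cor:finite}
Let $2\le k<\infty$, $\mu_1\ge\lambda$ and
$r_c=\max_{2\le j\le k}(\lambda/\mu_j)^{1/(j-1)}$. If $D\ge r_c$ and
$\epsilon\le\lambda r_c^2/20$, then
\[
T^*=\Theta_k\left(\int_{r_c}^D\min_{1\le j\le k}
\left(\frac{\mu_jr^{j-1}}{\lambda}\right)^{\frac2{3j+1}}\frac{dr}{r}
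~+~\log\log\frac{\lambda r_c^2}{\epsilon}\right)~.
\]
Let $Q=\sqrt{\mu_1/\lambda}$ and $P=(\mu_kD^{k-1}/\lambda)^{2/(3k+1)}$. The
integral may be replaced by $P$ if $\mu_k$ is the only finite entry, and by
$Q\log(1+P/Q)$ if the finite entries are $\mu_1$ and $\mu_k$.
\end{corollary}

\begin{corollary}[Gevrey classes]\label{cor:gevrey}
Let $s>1$, $3\lambda\le\mu_1<\infty$, and $\mu_j=\mu_1((j-1)!)^sD^{1-j}$ for
all $j$. Under Assumption~\ref{ass},
\[
T^*=\Theta_s\left(\left(\log\frac{\mu_1}{\lambda}\right)^{\min\{2s/3,\;2s-2\}}
+\log^*\frac{\lambda D^2}{\epsilon}\right)~,
\]
where $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to
at most $1$.
\end{corollary}

\begin{corollary}[A dichotomy]\label{cor:DC}
Fix $\lambda$, $D$ and the sequence. If $\int_0^1\log(1/m(t))\,dt=\infty$, then
$T^*=\Ocal(1)$ for all $\epsilon$. Otherwise $T^*\to\infty$ as $\epsilon\to0$.
\end{corollary}

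The condition in Corollary~\ref{cor:DC} is the integral form of the
Denjoy--Carleman criterion for quasi-analyticity. Our proofs use two classical
tools from that theory: repeated convolution with uniform densities (see
\citealp[Section~1.3]{Hor83}), and an argument of \citet{Bang53} that limits
how fast a flat function can grow.

The lower bound uses a rotated chain, as in \citet{Nes18}, \citet{ASS19} and
\citet{KS20}, of the form
\[
\sum_{i}\varphi_i(x_i-\beta_ix_{i+1})-\gamma x_1+\frac\lambda2\norm{x}^2~.
\]
Those works fix one link function and then estimate the minimizer. We prescribe
the minimizer, and build a separate link $\varphi_i$ for each position. A single
function can then be as hard as the constraints allow at every scale. The upper
bound uses the damped Monteiro--Svaiter iteration of \citet{CHJJS22}, with steps
restricted to a ball as in \citet{CJJJLST20}. As in \citet{Dorn26}, the
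parameters are chosen so that each damped step uses up a fixed amount of
potential. The function $\rho$ dictates the regularization and the radius, and
the resulting count of steps agrees with the length of the chains.

Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs of
Theorems~\ref{thm:lower} and~\ref{thm:upper}. Theorem~\ref{thm:random} is
proved in Appendix~\ref{app:random}, and the corollaries in
Appendix~\ref{app:cor}. When $k$ is finite, a derivative of a Lipschitz
function is understood almost everywhere.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Subsection~\ref{sub:link} records some properties of $\rho$ and constructs a
single link. Subsection~\ref{sub:chain} assembles links into a function with a
prescribed minimizer, and Subsection~\ref{sub:oracle} bounds the progress of an
algorithm on it. Subsection~\ref{sub:wrap} chooses the minimizer, once for $B$
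and once for $L$.

\subsection{One-dimensional functions}\label{sub:link}

The function $\rho$ is nondecreasing. Hence
$(1+\nu)^{3/2}\rho(\lambda\nu^2)$ is at least $r$ for $\nu>N(r)$, and is less
than $r$ for $0<\nu<N(r)$.

\begin{lemma}\label{lem:N}
The quantities $N(r)$, $B$ and $L$ are finite, and $N(D)\le B+1$. For
$0<r'\le r$,
\begin{equation}\label{eq:regular}
N(r')\le N(r)\qquad\text{and}\qquad 1+N(r)\le(r/r')^{2/3}\,(1+N(r'))~.
\end{equation}
\end{lemma}

\begin{proof}
Since $m$ is finite, $\rho(\sigma)\to\infty$ as $\sigma\to\infty$. So $N(r)$
and $B$ are finite. Monotonicity of $N$ is clear, and it makes $r_t$ decay at
least geometrically, so $L$ is finite. If $\nu'$ satisfies the inequality
defining $N(r')$, then the number $\nu\ge\nu'$ with
$1+\nu=(r/r')^{2/3}(1+\nu')$ satisfies the one defining $N(r)$. This proves
\eqref{eq:regular}. Finally, a positive integer $n<N(D)$ has
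$n^{3/2}\rho(\lambda n^2)<D$. The term $i=0$ in \eqref{eq:B} is then at least
$n$, so $n\le B$.
\end{proof}

For $\sigma>0$, let $(W_i)_{0\le i<k}=(W_i(\sigma))$ be the largest log-convex
minorant of the sequence $(\sigma,\mu_2,\mu_3,\ldots)$, indexed by $0\le i<k$.
It is nondecreasing in $\sigma$.

\begin{lemma}\label{lem:hull}
Suppose $\rho(\sigma)<\infty$. Then $W_0=\sigma$, and each $W_i$ is positive,
finite and at most $\mu_{i+1}$. The ratios $b_i=W_{i-1}/W_i$, $1\le i<k$, are
nonincreasing, and $\sum_ib_i=\rho(\sigma)$.
\end{lemma}

\begin{proof}
The function $m$ is nondecreasing and at most $\mu_1$. So $\rho(\sigma)<\infty$
forces $\sigma\le\mu_1$ and $m(t)>0$ for all $t>0$. Put
\[
\widetilde m(t)=\min\{\sigma,m(t)\}=\inf\{\sigma,\mu_2t,\mu_3t^2,\ldots\}~.
\]
For each $t$, the sequence $\widetilde m(t)t^{-i}$ is a log-linear minorant of
$(\sigma,\mu_2,\ldots)$. Therefore $W_i>0$ and $\inf_iW_it^i=\widetilde m(t)$.
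Every index lies between two indices with finite entries, so $W_i<\infty$.
Raising the first term of a log-convex sequence keeps it log-convex, so
$W_0=\sigma$. Log-convexity means that the $b_i$ are nonincreasing, which gives
$\inf_iW_it^i=\sigma\prod_i\min\{1,t/b_i\}$. Consequently
\[
\rho(\sigma)=\int_0^\infty\log\frac{\sigma}{\widetilde m(t)}\,dt
=\sum_i\int_0^{b_i}\log\frac{b_i}{t}\,dt=\sum_ib_i~.\qedhere
\]
\end{proof}

Call a pair $(\ell,p)$ of positive numbers \emph{admissible} if some $\sigma>0$
satisfies
\begin{equation}\label{eq:admissible}
\ell\ge32\rho(\sigma)\qquad\text{and}\qquad p\le\sigma\ell/64~.
\end{equation}

\begin{lemma}\label{lem:link}
If \eqref{eq:admissible} holds, there is a convex $C^k$ function
$\varphi:\reals\to\reals$ that vanishes on $(-\infty,\ell/2]$ and satisfies
$0\le\varphi'\le p$, $\varphi'(\ell)=p$, and
\[
\norm{\varphi^{(i+2)}}_\infty\le4^{-i-2}W_i(\sigma)\qquad(0\le i<k)~.
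\]
\end{lemma}

\begin{proof}
Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. The random variable
$X=\sum_{1\le i<k}8b_iU_i$ takes values in $[0,8\rho(\sigma)]\subseteq[0,\ell/4]$.
Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and
\[
\varphi''(t)=\frac{4p}{\ell}\Pr\big(t-X\in[\ell/2,\,3\ell/4]\big)~.
\]
This function is nonnegative, is supported in $[\ell/2,\ell]$, and has integral
$p$. Differentiating a convolution with the uniform density on $[0,a]$ replaces
that density by a signed measure of total variation $2/a$. Applying this to the
first $i$ summands of $X$ gives
\[
\norm{\varphi^{(i+2)}}_\infty\le\frac{4p}{\ell}\prod_{l=1}^i\frac1{4b_l}
=\frac{4p}{\ell\sigma}\,4^{-i}W_i\le4^{-i-2}W_i~.\qedhere
\]
\end{proof}

\subsection{Rotated function with a prescribed minimizer}\label{sub:chain}

A \emph{chain} consists of numbers $u_1,\ldots,u_n>0$ and
$\beta_1,\ldots,\beta_{n-1}\in(0,1]$. Set $p_n=0$, and for $i<n$ set
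\begin{equation}\label{eq:forces}
\ell_i=u_i-\beta_iu_{i+1}~,\qquad p_i=\frac{p_{i+1}+\lambda u_{i+1}}{\beta_i}~.
\end{equation}
The chain is \emph{admissible} if $\sum_iu_i^2\le D^2$ and $(\ell_i,p_i)$ is
admissible for each $i<n$. In that case let $\varphi_i$ be the function that
Lemma~\ref{lem:link} gives for $(\ell_i,p_i)$. For orthonormal
$v_1,\ldots,v_n\in\reals^d$, put $w_i=v_i-\beta_iv_{i+1}$ and
\begin{equation}\label{eq:hard}
F(x)=\sum_{i=1}^{n-1}\varphi_i(\inner{w_i,x})-(p_1+\lambda u_1)\inner{v_1,x}~,
\qquad f(x)=F(x)+\frac\lambda2\norm{x}^2~.
\end{equation}

\begin{lemma}\label{lem:chain}
For an admissible chain, $f\in\Fcal$, and its minimizer is $x^*=\sum_iu_iv_i$.
\end{lemma}

\begin{proof}
The function $F$ is convex and $C^k$. For every $h$ we have
$\sum_i\inner{w_i,h}^2\le4\norm h^2$. By Lemma~\ref{lem:link},
$\varphi_i^{(j)}$ is $4^{-j-1}\mu_j$-Lipschitz. So for unit vectors
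$h_1,\ldots,h_j$,
\begin{align*}
\big|(\nabla^jF(x)-\nabla^jF(y))[h_1,\ldots,h_j]\big|
&\le4^{-j-1}\mu_j\sum_i|\inner{w_i,x-y}|\prod_{l=1}^j|\inner{w_i,h_l}|\\
&\le2^{-j-1}\mu_j\norm{x-y}~.
\end{align*}
The last step applies Cauchy--Schwarz to two factors and bounds each remaining
factor by $2$. Thus $f\in\Fcal$.

At $x^*$ we have $\inner{w_i,x^*}=\ell_i$ and $\varphi_i'(\ell_i)=p_i$. The
gradient of $f$ there lies in the span of the $v_i$. Its $v_1$ component is
zero by the choice of the linear term. For $i\ge2$, its $v_i$ component is
$p_i-\beta_{i-1}p_{i-1}+\lambda u_i$, which is zero by \eqref{eq:forces}.
\end{proof}

\subsection{Oracle complexity}\label{sub:oracle}

\begin{proposition}\label{prop:resist}
Take an admissible chain of length $n$, and let $T\le n$ and $d\ge n+T$. For
every deterministic algorithm there is $f\in\Fcal$ with $\norm{x^*}\le D$ and
\begin{equation}\label{eq:tail}
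f(x^T)-f(x^*)\ge\frac\lambda8\sum_{i=T}^nu_i^2~.
\end{equation}
\end{proposition}

\begin{proof}
We use the standard resisting oracle. After the algorithm announces $x^t$, for
$t\le T$, choose a unit vector $v_t$ orthogonal to $x^1,\ldots,x^t$ and
$v_1,\ldots,v_{t-1}$. At the end, complete the orthonormal system with vectors
orthogonal to all $T$ points. The dimension suffices for this.

For $i\ge t$ we have $\inner{w_i,x^t}=0$, so the $i$-th summand of $F$ vanishes
near $x^t$. The germ of $f$ at $x^t$ therefore depends only on
$v_1,\ldots,v_t$, and the call can be answered before the later vectors are
chosen. Finally, $\inner{v_i,x^T-x^*}=-u_i$ for $i\ge T$, and strong convexity
gives \eqref{eq:tail}. It even gives $\lambda/2$ in place of $\lambda/8$; the
slack is for Appendix~\ref{app:random}.
\end{proof}

\subsection{Choosing the chains and wrapping up}\label{sub:wrap}

\begin{lemma}\label{lem:chainB}
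If $1\le T\le2^{-13}B$, there is an admissible chain of length $n=2T$ with
$\frac\lambda8\sum_{i\ge T}u_i^2>\epsilon$.
\end{lemma}

\begin{proof}
Let $\sigma_j=4^j\lambda B^2$. By \eqref{eq:B} there are integers $n_j\ge0$,
$j\ge0$, with
\[
n_j\le\frac{D}{\sqrt B\,\rho(\sigma_j)}~,\qquad\sum_jn_j=n-1~.
\]
Give the last $n_0$ links level $0$, the preceding $n_1$ links level $1$, and
so on. Set every $u_i$ equal to $u=D/\sqrt n\ge64D/\sqrt B$. For a link $i$ of
level $j$, set $\beta_i=1-1/(2n_j)$. Then
\[
\ell_i=\frac{u}{2n_j}\ge32\rho(\sigma_j)~.
\]
The product of the $\beta$'s within one level is at least $1/2$. Unrolling
\eqref{eq:forces} therefore gives
\[
p_i\le\lambda un\prod_{l\ge i}\beta_l^{-1}\le2^{j+1}\lambda un
\le\frac{4^j\lambda B^2u}{128\,n_j}=\frac{\sigma_j\ell_i}{64}~,
\]
where we used $256\,n\,n_j\le B^2$. So the chain is admissible. Its tail
satisfies $\sum_{i\ge T}u_i^2\ge D^2/2$, and Assumption~\ref{ass} completes the
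proof.
\end{proof}

\begin{lemma}\label{lem:chainL}
If $T\ge1$ and $48T+5B<L$, there is an admissible chain of length
$n\in[T,T+B]$ with $\frac\lambda8\sum_{i\ge T}u_i^2>\epsilon$.
\end{lemma}

\begin{proof}
We run a faster version of the recursion in \eqref{eq:L}:
\[
\hat r_1=\frac D{96}~,\qquad N_i=N(\hat r_i)~,\qquad
q_i=\frac{N_i}{1+N_i}~,\qquad\hat r_{i+1}=q_i^{48}\,\hat r_i~.
\]
By Lemma~\ref{lem:N}, the $q_i$ are nonincreasing and at most $e^{-1/(B+2)}$.

\emph{Comparison with $r_t$.} The map $G(r)=rN(r)/(1+N(r))$ is nondecreasing,
and so is $G(r)/r$. Applying $G$ to $\hat r_i$ forty-eight times thus gives at
most $\hat r_{i+1}$. Also $r_{5(B+2)}\le e^{-5}D\le\hat r_1$. By induction,
$\hat r_i\ge r_{5(B+2)+48(i-1)}$. For $i=T$ this index is less than $L$, so
$\lambda\hat r_T^2>\epsilon$.

\emph{The chain.} Let $n\ge T$ be the least index with
$\hat r_{n+1}\le\hat r_T/2$. The bound on $q_i$ gives $n\le T+B$. We have
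$\hat r_i>0$ for $i\le n$, and hence $N_i>0$ for $i<n$. Put
\[
\beta_i=1~,\qquad u_i=\frac{96\,\hat r_i}{\sqrt{1+N_i}}~.
\]
By \eqref{eq:regular}, for $i<n$,
\begin{equation}\label{eq:decay}
u_{i+1}/u_i\le(\hat r_{i+1}/\hat r_i)^{2/3}=q_i^{32}~.
\end{equation}
In particular, $\sum_iu_i^2\le u_1^2/(1-q_1)=D^2$.

\emph{Admissibility of the links.} Fix $i<n$ and take $\sigma=\lambda N_i^2/4$.
Since $N_i/2<N(\hat r_i)$, we have
$\rho(\sigma)<\hat r_i(1+N_i/2)^{-3/2}\le3\hat r_i(1+N_i)^{-3/2}$. Hence
\[
\ell_i\ge(1-q_i)u_i=\frac{96\,\hat r_i}{(1+N_i)^{3/2}}\ge32\rho(\sigma)~.
\]
Let $E=q_i^{-16}\ge1+16/N_i$. By \eqref{eq:decay} and the monotonicity of the
$q$'s, we have $\ell_i\ge u_i(1-E^{-2})$ and
$p_i=\lambda\sum_{j>i}u_j\le\lambda u_i/(E^2-1)$. Therefore
\[
\frac{p_i}{\ell_i}\le\frac{\lambda E^2}{(E^2-1)^2}\le\frac{\lambda}{(E-1)^2}
\le\frac{\lambda N_i^2}{256}=\frac\sigma{64}~.
\]

\emph{The tail.} We have
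$\hat r_i^2-\hat r_{i+1}^2=\hat r_i^2(1-q_i^{96})\le96\hat r_i^2/(1+N_i)=u_i^2/96$.
Summing gives
$\sum_{i=T}^nu_i^2\ge96(\hat r_T^2-\hat r_{n+1}^2)\ge72\hat r_T^2>8\epsilon/\lambda$.
\end{proof}

Now suppose that an algorithm succeeds in $T$ steps. If $T\ge2^{-14}d$ there is
nothing to prove, so assume $T<2^{-14}d$. Then $d\ge3T$, and
Proposition~\ref{prop:resist} with Lemma~\ref{lem:chainB} gives $B<2^{13}T$. It
follows that $d\ge2T+B$. Proposition~\ref{prop:resist} with
Lemma~\ref{lem:chainL} now gives $L\le48T+5B$. Hence
$B+L\le48T+6B\le2^{16}T$, which proves Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

After a call at a point $y$, the algorithm selects, by a fixed rule, a function
$g\in\Fcal$ that would have given the same answer. We call $g$ the \emph{model
at $y$}. One exists, since $f$ is a candidate. Subsection~\ref{sub:model}
bounds its error. Subsections~\ref{sub:acc} and~\ref{sub:local} use it far from
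and near to the optimum, and Subsection~\ref{sub:combine} counts the calls.

\subsection{Accuracy of the model}\label{sub:model}

We use the inequality of \citet{Kol39}: if $h:\reals\to\reals$ is bounded and
$h^{(n-1)}$ is Lipschitz, then
$\norm{h^{(i)}}_\infty\le\frac\pi2\norm h_\infty^{1-i/n}\norm{h^{(n)}}_\infty^{i/n}$
for $0<i<n$. The next proof adapts the argument of \citet{Bang53}, allowing the
low-order derivatives to be unbounded.

\begin{lemma}\label{lem:model}
Let $g$ be the model at $y$. For every $\sigma>0$ and every $x$ with
$\norm{x-y}\le\rho(\sigma)/4$,
\[
\norm{\nabla f(x)-\nabla g(x)}\le4\sigma\norm{x-y}~.
\]
\end{lemma}

\begin{proof}
If $\sigma>\mu_1$, the claim holds because $\nabla(f-g)$ is $2\mu_1$-Lipschitz.
Let $\sigma\le\mu_1$. We may assume $k<\infty$. Indeed, replacing all $\mu_j$
with $j>k'$ by $\infty$ preserves the hypotheses, and the resulting values of
$\rho(\sigma)$ increase to the original one as $k'\to\infty$, by monotone
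convergence. For finite $k$ and $\sigma\le\mu_1$ we have $\rho(\sigma)<\infty$,
so Lemma~\ref{lem:hull} applies. If $k=1$ then $\rho(\sigma)=0$ and the claim is
trivial. Let $n=k-1\ge1$.

Fix unit vectors $e,e'$ and put $h(t)=\frac12\nabla^2(f-g)(y+te)[e,e']$. Then
$h^{(i)}(0)=0$ for $i<n$, and $\norm{h^{(i)}}_\infty\le\mu_{i+1}$ for $i\le n$.
It suffices to prove $|h|\le2\sigma$ on $[0,\rho(\sigma)/4]$, since the lemma
then follows by integration.

Call $i\ge1$ a contact index if $W_i=\mu_{i+1}$. The last index $n$ is one. Let
$i_1$ be the first. The sequence $\log W_i$ is linear on $[0,i_1]$ and between
consecutive contact indices. Hence $b_1=\cdots=b_{i_1}$, and Kolmogorov's
inequality between contact indices gives
\begin{equation}\label{eq:kolm}
\norm{h^{(i)}}_\infty\le2W_i\qquad(i_1\le i\le n)~.
\end{equation}
The function
\[
Y(t)=\max_{0\le i<n}\frac{|h^{(i)}(t)|}{2^{i+1}W_i}
\]
is continuous, $Y(0)=0$, and $|h(t)|\le2\sigma$ whenever $Y(t)\le1$. So we may
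assume that $Y$ reaches $1$ on $[0,\infty)$. For $0\le j<n$ let $t_j$ be the
first $t\ge0$ with $Y(t)=2^{-j}$, and let $t_n=0$.

Fix $j<n$, and let $i$ attain the maximum in $Y(t_j)$. Then
\[
|h^{(i)}(t_j)|=2^{i+1-j}W_i~,\qquad|h^{(i)}(t_{j+1})|\le2^{i-j}W_i~.
\]
By \eqref{eq:kolm}, either $i<i_1$ or $i\le j$. In both cases
$b_{i+1}\ge b_{j+1}$. On $[0,t_j]$ we have $|h^{(i+1)}|\le2^{i+2-j}W_{i+1}$.
This follows from $Y\le2^{-j}$ if $i+1<n$, and from \eqref{eq:kolm} if $i+1=n$.
Consequently
\[
t_j-t_{j+1}\ge\frac{2^{i-j}W_i}{2^{i+2-j}W_{i+1}}=\frac{b_{i+1}}4
\ge\frac{b_{j+1}}4~.
\]
Summing over $j$ and using Lemma~\ref{lem:hull} gives $t_0\ge\rho(\sigma)/4$,
as required.
\end{proof}

\subsection{Accelerated phase}\label{sub:acc}

\begin{proposition}\label{prop:acc}
With absolute constants in the $\Ocal(\cdot)$ notation:
\begin{enumerate}
\item Starting from $x^1$, a point with error at most $\lambda D^2/8$ can be
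found in $\Ocal(B+1)$ calls.
\item Given $R>0$ and a point with error at most $\lambda R^2/2$, a point with
error at most $\lambda R^2/8$ can be found in $\Ocal(N(R)+1)$ calls.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use one routine, with state $(x,z,A)$ and potential
\[
V=A\,(f(x)-f(x^*))+\tfrac12\norm{z-x^*}^2~.
\]
In part 1, start from $x=z=x^1$ and $A=0$, and put $R=D$ and $n=B+1$. In part
2, start with $x=z$ equal to the given point and $A=1/\lambda$, and put
$n=\lfloor N(R)\rfloor+2$. In both cases $V\le R^2$ initially, using strong
convexity in part 2. Let $\omega=R/\sqrt n$ and $\sigma_i=4^i\lambda n^2$.
Repeat the following iteration, which makes two calls, until $A\ge8/\lambda$.

\begin{itemize}
\item The \emph{level} of the iteration is the least $i\ge0$ with
$\rho(\sigma_i)\max\{1,\sqrt{A\sigma_i}\}\ge\omega$. Set
\[
\tau=8\sigma_i~,\qquad\eta=\frac{\omega}{4\max\{1,\sqrt{A\sigma_i}\}}
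\le\frac{\rho(\sigma_i)}4~.
\]
\item Let $a>0$ solve $\tau a^2=A+a$. Put $U=A+a$ and $y=(Ax+az)/U$, and obtain
the model $g$ at $y$.
\item Let $w$ minimize $g+\frac\tau2\norm{\cdot-y}^2$ over the ball of radius
$\eta$ around $y$. By the optimality conditions, $\nabla g(w)=-\tau'(w-y)$ for
some $\tau'\ge\tau$, where $\tau'=\tau$ unless $\norm{w-y}=\eta$.
\item Query $\xi=\nabla f(w)$. With $\delta=\tau/\tau'$, update
\[
A^+=A+\delta a~,\qquad x^+=\frac{(1-\delta)Ax+\delta Uw}{A^+}~,\qquad
z^+=z-\delta a\,\xi~.
\]
\end{itemize}

Lemma~\ref{lem:model} gives $\norm{\xi+\tau'(w-y)}\le\frac{\tau'}2\norm{w-y}$.
Using the convexity of $f$ and the identity $\delta a^2=U/\tau'$, we obtain
\begin{align*}
V^+-V&\le\delta A(f(w)-f(x))+\delta a(f(w)-f(x^*))
-\delta a\inner{\xi,z-x^*}+\tfrac12\delta^2a^2\norm\xi^2\\
&\le\delta U\left(\inner{\xi,w-y}+\frac{\norm\xi^2}{2\tau'}\right)
=\frac{\delta U}{2\tau'}\left(\norm{\xi+\tau'(w-y)}^2-\tau'^2\norm{w-y}^2\right)\\
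&\le-\tfrac38\,U\tau\norm{w-y}^2~.
\end{align*}
So $V$ never increases, and at termination the error of $x$ is at most
$R^2/A\le\lambda R^2/8$. It remains to count the iterations.

\emph{Iterations with $\delta<1$.} Here $\norm{w-y}=\eta$. Since $\tau a\ge1$,
we have $U\tau\ge\max\{1,A\sigma_i\}$, so $V$ drops by at least
$3\omega^2/128$. There are at most $43n$ such iterations.

\emph{Iterations with $\delta=1$.} The weight $A$ never decreases, and such an
iteration at level $i$ increases $\sqrt A$ by
\[
\frac{a}{\sqrt U+\sqrt A}\ge\frac1{2\sqrt\tau}=\frac1{\sqrt{32\sigma_i}}~.
\]
By the stopping rule, at most $16n+1$ of them have level $0$. At a level
$i\ge1$, the minimality of $i$ gives $\rho(\sigma_{i-1})<\omega$ and
$\rho(\sigma_{i-1})\sqrt{A\sigma_{i-1}}<\omega$. So if this level occurs, its
number of iterations with $\delta=1$ is at most
\[
1+\frac{12\,\omega}{\rho(\sigma_{i-1})}
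\le25\left\lfloor\frac{\omega}{\rho(\sigma_{i-1})}\right\rfloor~.
\]
In part 1 these bounds sum to less than $25n$, because $n=B+1$ violates the
inequality in \eqref{eq:B}. In part 2 we have $n-1>N(R)$, so
$n^{3/2}\rho(\sigma_0)\ge R$. Since $A\sigma_0\ge n^2$ throughout, only level
$0$ occurs. In both parts the total is $\Ocal(n)$.
\end{proof}

\subsection{Local phase}\label{sub:local}

\begin{lemma}\label{lem:local}
Let $r>0$ satisfy $N:=N(r)\le1/8$, and put $r'=rN/(1+N)$. If
$\norm{y-x^*}\le r/24$, then the minimizer $y'$ of the model at $y$ satisfies
\[
\norm{y'-x^*}\le r'/24\qquad\text{and}\qquad f(y')-f(x^*)\le\lambda r'^2~.
\]
\end{lemma}

\begin{proof}
Let $g$ be the model and $R=r/24$. For $\nu\in(N,1]$ we have
$\rho(\lambda\nu^2)\ge2^{-3/2}r\ge8R$. Apply Lemma~\ref{lem:model} and let $\nu$
decrease to $N$. For $\norm{x-y}\le2R$ this gives
\[
\norm{\nabla(f-g)(x)}\le4\lambda N^2\norm{x-y}~,\qquad
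|f(x)-g(x)|\le2\lambda N^2\norm{x-y}^2~.
\]
Since $g$ is $\lambda$-strongly convex,
$\norm{y'-x^*}\le\norm{\nabla g(x^*)}/\lambda\le4N^2R\le r'/24$. In particular
$\norm{y'-y}\le2R$. Using $g(y')\le g(x^*)$, we conclude that
$f(y')-f(x^*)\le2\lambda N^2(4R^2+R^2)\le\lambda r'^2$.
\end{proof}

\subsection{Putting the phases together}\label{sub:combine}

Call an application of part 2 of Proposition~\ref{prop:acc} a \emph{halving}.
It replaces $R$ by $R/2$ in the error bound $\lambda R^2/2$. The algorithm keeps
an index $t$ into the sequence of \eqref{eq:L}. During the accelerated phase it
also keeps a point with error at most $\frac\lambda2(r_t/24)^2$. For $t=0$, such
a point is obtained from part 1 and four halvings. This takes $\Ocal(B+1)$
calls, since $N(D)\le B+1$. While $t<L$, the algorithm proceeds as follows.

\begin{itemize}
\item If $N(r_t)\ge3$, it performs one halving and advances $t$ by
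$j=\lfloor(1+N(r_t))/4\rfloor\ge1$. This takes $\Ocal(j)$ calls. The invariant
is preserved because $r_{t+j}\ge r_t/2$. Indeed, as long as
$r_{t+i}\ge r_t/2$, \eqref{eq:regular} gives
\[
r_{t+i}-r_{t+i+1}=\frac{r_{t+i}}{1+N(r_{t+i})}\le\frac{2r_t}{1+N(r_t)}
\le\frac{r_t}{2j}~.
\]
\item If $1/8<N(r_t)<3$, then $r_{t+1}\ge r_t/9$. It performs four halvings, in
$\Ocal(1)$ calls, and advances $t$ by one.
\item If $N(r_t)\le1/8$, the same holds at all later indices. From here on the
invariant is that the point is within distance $r_t/24$ of $x^*$ and has error
at most $\lambda r_t^2$. It holds on entry by strong convexity.
Lemma~\ref{lem:local} advances $t$ by one with a single call.
\end{itemize}

When $t\ge L$, the error is at most $\lambda r_t^2\le\epsilon$, and the current
point is the output. Each unit increase of $t$ costs $\Ocal(1)$ calls, and the
final value of $t$ is at most $L+1+N(D)\le L+B+2$. Since $L\ge1$, the total is
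$\Ocal(B+L)$. This proves Theorem~\ref{thm:upper}.

\appendix

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Fix an admissible chain of length $n$, and $T\le n$. For large $d$ we construct
a random $f\in\Fcal$ with $\norm{x^*}\le D$, on which every randomized algorithm
satisfies \eqref{eq:tail} with probability at least $0.99$. The theorem then
follows from Lemmas~\ref{lem:chainB} and~\ref{lem:chainL} as in
Subsection~\ref{sub:wrap}, since only finitely many values of $T$ have to be
excluded. The case $n=1$ is immediate because $x^1=0$, so let $n\ge2$.

We use a random rotation, as in \citet{WS17}. Distant queries are made useless
by a radial cutoff, as in \citet{Dorn26}. The additional issue here is that the
cutoff must respect infinitely many constraints at once. Below, $C$ denotes
constants that may depend on the chain and on the class parameters, but not on
$d$, on the cutoff radius $R$, or on the order of a derivative.

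\paragraph{The cutoff.}
Let $\sigma$ be the largest of the values used in \eqref{eq:admissible} for the
links. Choose a positive log-convex sequence $(Z_j)_{0\le j<k+2}$ with
$Z_{i+2}=W_i(\sigma)$. Then $Z_{j+1}\le\mu_j$ for $j\ge1$. By
Lemma~\ref{lem:link} and the computation in Lemma~\ref{lem:chain}, the function
$F$ of \eqref{eq:hard} satisfies
\begin{equation}\label{eq:Fbounds}
|F(x)|\le C\norm x~,\qquad\norm{\nabla F}\le C~,\qquad
\norm{\nabla^jF}\le2^{-j}Z_j\quad(j\ge2)~.
\end{equation}
The ratios $a_i=Z_{i-1}/Z_i$ are nonincreasing and have a finite sum $S$, by
Lemma~\ref{lem:hull}. In particular $a_i\le S/i$. Hence
\begin{equation}\label{eq:Z}
Z_iZ_l\le Z_0Z_{i+l}\qquad\text{and}\qquad i!\le S^iZ_i/Z_0~.
\end{equation}
Let $\theta(t)=\Pr(1+\sum_ia_iU_i/S\ge t)$, with the $U_i$ independent and
uniform on $[0,1]$. Then $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on
$[2,\infty)$. As in Lemma~\ref{lem:link},
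$\norm{\theta^{(i)}}_\infty\le(2S)^iZ_i/Z_0$. Put $\chi(x)=\theta(\norm x^2)$.
For a unit vector $h$,
\[
\nabla^j\chi(x)[h,\ldots,h]=\sum_{0\le i\le j/2}\frac{j!}{i!\,(j-2i)!}\,
\theta^{(j-i)}(\norm x^2)\,(2\inner{x,h})^{j-2i}~.
\]
The combinatorial coefficient is at most $3^j\,i!$, and only $\norm x\le2$
matters. The norm of a symmetric tensor is attained on the diagonal, so
\eqref{eq:Z} yields $\norm{\nabla^j\chi}\le C^jZ_j$ for $j\ge1$.

Let $\chi_R(x)=\chi(x/R)$ with $R>\max\{1,D\}$. Expand $\nabla^j(\chi_RF)$ by the
Leibniz rule, for $j\ge2$. The term in which $F$ is not differentiated has an
extra factor $CR$, which we absorb using $R^{1-j}\le R^{-j/2}$. By
\eqref{eq:Fbounds} and \eqref{eq:Z},
\begin{align*}
\norm{\nabla^j(\chi_RF)-\chi_R\nabla^jF}
&\le CZ_j\sum_{i=1}^j\binom ji\left(\frac C{\sqrt R}\right)^i2^{-(j-i)}\\
&=CZ_j\left[\left(\frac12+\frac C{\sqrt R}\right)^j-2^{-j}\right]
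\le\zeta(R)\,Z_j~,
\end{align*}
where $\zeta(R)$ does not depend on $j$ or $d$, and tends to zero as
$R\to\infty$.

Put $\alpha=\frac14\min\{1,\mu_1/\lambda\}$. Fix $R$ so large that $\zeta\le1/4$
and $2\zeta Z_2\le\alpha\lambda$, and define
\[
f=(1+\alpha)\left(\chi_RF+\frac\lambda2\norm{\cdot}^2\right)~.
\]
The Hessian of $f_0=f-\frac\lambda2\norm\cdot^2$ has eigenvalues between
$\alpha\lambda-2\zeta Z_2\ge0$ and
$\alpha\lambda+\frac54(\frac14+\zeta)Z_2\le\mu_1$. For $j\ge3$ we have
$\norm{\nabla^jf_0}\le\frac54(2^{-j}+\zeta)Z_j\le\mu_{j-1}$. So $f\in\Fcal$.
Since $\chi_R=1$ near $\sum_iu_iv_i$, this point is still stationary, and is
therefore the minimizer.

\paragraph{The random rotation.}
Let $(v_1,\ldots,v_n)$ be a uniformly random orthonormal system, and let
$\eta=\min\{\min_i\ell_i/4,\min_iu_i/2\}$. Let $f_t$ be defined like $f$, but
with only the links $i<t$. It depends only on $v_1,\ldots,v_t$. Consider the
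simulated run in which the $t$-th call is answered according to $f_t$. (Extend
the algorithm arbitrarily to histories that no function in $\Fcal$ produces.)

In this run, $x^t$ is determined by the algorithm's seed and
$v_1,\ldots,v_{t-1}$. Given these, each $v_i$ with $i\ge t$ is uniform on the
unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality
and a union bound, the following holds with probability at least
$1-4R^2n^2/(\eta^2(d-n))$: for every $t\le T$, either $\norm{x^t}\ge2R$, or
$|\inner{v_i,x^t}|<\eta$ for all $i\ge t$. This probability is at least $0.99$
for large $d$.

On this event $f$ and $f_t$ agree near $x^t$. In the first case the cutoff
vanishes there, and in the second $|\inner{w_i,x^t}|<\ell_i/2$ for all $i\ge t$.
So the simulated run is the true run. If $\norm{x^T}\ge2R$, then
$\norm{x^T-x^*}^2\ge D^2\ge\sum_iu_i^2$. Otherwise
$|\inner{v_i,x^T-x^*}|\ge u_i/2$ for all $i\ge T$. In both cases strong
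convexity gives \eqref{eq:tail}.

\section{Proofs of the corollaries}\label{app:cor}

We write $\asymp$ for equality up to constant factors. These, and the positive
constants $c,C$, may depend on $k$ in the first proof and on $s$ in the second.

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For $\sigma>\mu_1$ we have $\rho(\sigma)=\infty$. For $\sigma\le\mu_1$, the
integrand in \eqref{eq:rho} is the maximum over $2\le j\le k$ of
$\log_+(\sigma/(\mu_jt^{j-1}))$, and the $j$-th of these functions has integral
$(j-1)(\sigma/\mu_j)^{1/(j-1)}$. So
$\rho(\sigma)\asymp\max_{j\ge2}(\sigma/\mu_j)^{1/(j-1)}$. Solving for $N$, with
$\kappa_j(r)=\mu_jr^{j-1}/\lambda$, gives
\[
N(r)\asymp\min_{1\le j\le k}
\min\left\{\kappa_j(r)^{\frac2{3j+1}},\,\kappa_j(r)^{\frac12}\right\}~.
\]

For $r\ge r_c$ every $\kappa_j(r)$ is at least $1$, so
$N(r)\asymp\min_j\kappa_j(r)^{2/(3j+1)}\ge1$. A step of \eqref{eq:L} from such a
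point has $\log(r_t/r_{t+1})\asymp1/N(r_t)$, and changes $N$ by a bounded
factor. The number of these steps is therefore $\asymp1+I$, where $I$ is the
integral in the statement. The first $r_t$ below $r_c$ is at least $c\,r_c$.

For $r\le r_c$ we have $c(r/r_c)^{(k-1)/2}\le N(r)\le C(r/r_c)^{1/2}$. After
$\Ocal_k(1)$ further steps, each step thus multiplies $\log(r_c/r_t)$ by a
factor between $5/4$ and $k$. Altogether,
$L\asymp I+\log\log(\lambda r_c^2/\epsilon)$.

It remains to bound $B$. From $m(4^{1/(k-1)}t)\le4m(t)$ we get
$\rho(4\sigma)\ge4^{1/(k-1)}\rho(\sigma)$. If $B\ge1$, summing a geometric
series in \eqref{eq:B} gives $B^{3/2}\rho(\lambda B^2)\le CD$. If moreover
$B>N(D)$, then $(1+N(D))^{3/2}\rho(\lambda B^2)\ge D$. In all cases
$B\le C(1+N(D))=\Ocal_k(1+I)$. The two special cases follow by evaluating $I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gevrey}]
Rescale so that $D=1$. Put $\Lambda=\log(\mu_1/\lambda)\ge1$ and
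$\gamma=\min\{2s/3,2s-2\}$. With $x=t^{-1/s}$ we have
$\log(\mu_1/m(t))=s\log\max_{i\ge0}(x^i/i!)$, which vanishes for $t\ge1$. Also
$\frac12e^{x/2}\le\max_i(x^i/i!)\le e^x$. Integrating over $t\in(0,1)$ gives
\begin{equation}\label{eq:gevrey}
\rho(\sigma)\asymp\left(1+\log\frac{\mu_1}\sigma\right)^{1-s}
\quad(\sigma\le\mu_1)~,\qquad\rho(\sigma)=\infty\quad(\sigma>\mu_1)~.
\end{equation}

\emph{The term $B$.} The sum in \eqref{eq:B} has at most $1+\Lambda$ nonzero
terms, each at most $C\Lambda^{s-1}/\sqrt n$. It can reach $n$ only if
$\sqrt n\le C\Lambda^{s-1}$ and $n^{3/2}\le C\Lambda^s$. So
$B=\Ocal_s(\Lambda^\gamma)$. Conversely, let $n=\lfloor c_0\Lambda^\gamma\rfloor$,
with $c_0$ a small constant and $\Lambda$ large. At least $\Lambda/4$ indices
$i$ have $\log(\mu_1/(4^i\lambda n^2))\ge\Lambda/2$. For each of them, the
quantity inside the floor is at least $c\Lambda^{s-1}/\sqrt n\ge1$. The sum is
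then at least $c\Lambda^s/(8\sqrt n)\ge n$. Hence $1+B\asymp\Lambda^\gamma$.

\emph{The term $L$.} Let $r_*=c_1\Lambda^{1-s}$, with $c_1$ a small constant.
Substituting \eqref{eq:gevrey} into the definition of $N$ gives
\[
\exp\big(-Cr^{-\frac1{s-1}}\big)\le N(r)\le1+C(r\Lambda^{s-1})^{2/3}
\quad(r\le1)~,\qquad
N(r)\le\exp\big(-cr^{-\frac1{s-1}}\big)\quad(r\le r_*)~.
\]
The recursion halves $r$ within $\Ocal(1+N(r))$ steps. Summing over dyadic
scales, it reaches $r_*$ within
$\Ocal_s(\Lambda^{2(s-1)/3})=\Ocal_s(\Lambda^\gamma)$ steps. From then on the
last bound gives $1/r_{t+2}\ge\exp(1/r_t)$, provided $c_1$ is small enough. So
$L=\Ocal_s(\Lambda^\gamma+\log^*(\lambda/\epsilon))$. On the other hand, the
lower bound on $N$ shows that each step increases $\log^*(1/r_t)$ by
$\Ocal_s(1)$. So $L=\Omega_s(\log^*(\lambda/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DC}]
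If the integral diverges, then $\rho\equiv\infty$. Thus $B=0$, $N\equiv0$ and
$L\le1$. If it converges, then $\rho(\sigma)<\infty$ for $\sigma\le m(1)$, and
$\rho(\sigma)\to0$ as $\sigma\to0$ by dominated convergence. Hence $N(r)>0$ for
every $r>0$. All the $r_t$ are then positive, and $L\to\infty$ as
$\epsilon\to0$.
\end{proof}

\end{document}
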